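# Noise Accumulation in Deep Layered Control of Partially Observed Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Every layer of a control architecture adds noise that the layers below then try to reproduce. We study how this noise accumulates in a stack of $N$ linear Gaussian systems with steady-state Kalman filters, each optimally tracking the one above. The top layer is stable. The lower layers are stabilizable, with unconstrained inputs, bounded noise levels, and no zeros on the unit circle.

Suppose each layer passes down its planned output. If the layers' optimal responses decay at a uniform exponential rate and there are at least two outputs, the worst-case mean-square distance between top and bottom has order $\sqrt N$. For right-invertible layers with boundedly many delays and non-minimum-phase zeros, kept away from the unit circle, it is $O(\log N)$. The leading constant is bounded in terms of the hyperbolic capacity of the allowed zeros. This bound is exact for real zeros, and whenever two outputs and two zeros per layer are allowed. If layers pass down only their measurements and inputs, the mean-square distance can reach order $N^{1-2^{1-p}}$ with $p\ge2$ outputs, on stacks where passing plans keeps it bounded.

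## 1 Introduction

Layered architectures divide a control task among several models, each following the one above it [2]. Simulation functions certify that one such model can follow another [3, 4]. Stamouli, Tsiamis, and Pappas [1] extended these certificates to two partially observed stochastic systems, each with its own noise and estimator. They remark that the approach carries over to more layers.

Their model raises a question about depth. An intermediate layer makes random errors that it cannot correct in time, and the next layer treats these errors as part of its reference. *How much of this noise reaches the bottom of a deep stack?*

Adding up pairwise certificates gives a distance bound proportional to $N$ at best, and pairwise designs can actually diverge exponentially (Section 6). Independence of the noises suggests a distance of order $\sqrt N$. We show that optimal tracking can do much better, and that the outcome depends on what the layers send each other. Under the standing assumptions of Sections 2 and 3, our contributions are the following.

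- When layers pass down plans and have uniformly decaying responses, the expected output distance is $O(N^{1/4})$ for all bounded commands. The exponent is optimal with two or more outputs (Theorem 1).
- For right-invertible layers with boundedly many zeros in a fixed compact subset of the unit disc, the distance is $O(\sqrt{\log N})$, with an explicit bound (Theorem 2).
- For that class, we bound the growth constant of the noise variance by a capacity. The constant is exact for real zeros, or when two outputs and two zeros are allowed (Theorem 3).
- When layers pass down measurements and inputs, as in [1, Fig. 1], the variance is $O(N)$. With $p\ge 2$ outputs it can be of order at least $N^{1-2^{1-p}}$, even though every layer forecasts and tracks optimally (Theorem 4).

Appendix A contains the proofs.

**Related work.** The closest result on chains is due to She, Hanks, Fairbanks, and Hale [5, Theorem 3.5]. For deterministic nonlinear systems, they bound the end-to-end mismatch by the sum of the pairwise bounds. Amplification along a chain is the subject of string stability [6]. Vargas et al. [7] characterize bounded variance for identical vehicles that share one linear controller. Our layers are different systems, placed in the worst order. We know of no earlier growth rates for such stacks.

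Passing predicted trajectories is common in distributed receding-horizon control [8]. Graves, Kletter, and Hetzel [9] model a production stage as a linear map from forecast revisions to plan revisions, and we adopt that viewpoint. That a stage's actions can conceal its information is also known in supply chains [10].

Our tools have several sources. The role of inner factors in optimal tracking is classical [11]. The telescoping identity (13) is standard for the Kaczmarz method; [12] uses it to bound the average residual under noise. The upper bound in Lemma 2 is Gao's quantum union bound [13]. Theorem 1 uses exponential weights in the manner of Davies [14], and a diffusive estimate for products of projections appears in another setting in [15]. Rotating a vector by many nearby projections is Zeno dragging [16]. Blaschke products were used to compute widths of analytic classes in [17].

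**Notation.** $H^2$ is the space of square-summable vector sequences $f=(f_k)_{k\ge0}$, identified with $f(z)=\sum_k f_kz^k$. Thus $z$ is the delay, and a rational function is *stable* if it has no pole in $|z|\le1$. A stable $\Theta$ is *inner* if $\Theta^*\Theta=I$ on the unit circle. Finite Blaschke products are products of factors $b_a(z)=(z-a)/(1-\bar az)$ with $|a|<1$.

The backward shift is $(S^*f)_k=f_{k+1}$, and $f*u$ denotes convolution. A matrix function with columns in $H^2$ is viewed as a map from Euclidean space to $H^2$, with operator norm $\|\cdot\|$ and Hilbert–Schmidt norm $\|\cdot\|_F$. For a projection $\Pi$, we write $\Pi^\perp=I-\Pi$.

## 2 Problem Formulation

Consider $N\ge 2$ layers
$$
\Sigma^{(i)}:\quad x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C^{(i)}x^{(i)}_t+v^{(i)}_t\in\mathbb R^p .
$$
The noises are white. Noises and initial states are independent, centered, and Gaussian, and the measurement noise is nondegenerate. State and input dimensions may vary with $i$.

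As in [1], each layer has a stable Kalman filter started in steady state:
$$
\hat x^{(i)}_{t+1}=A^{(i)}\hat x^{(i)}_t+B^{(i)}u^{(i)}_t+L^{(i)}\nu^{(i)}_t,\qquad y^{(i)}_t=\hat y^{(i)}_t+\nu^{(i)}_t. \tag{1}
$$
Here $\hat x_0^{(i)}=0$ and $\hat y^{(i)}_t=C^{(i)}\hat x^{(i)}_t$. The innovations are $\nu^{(i)}_t=(\Sigma^{(i)}_\nu)^{1/2}e^{(i)}_t$, where the $e^{(i)}_t$ are independent standard Gaussian vectors unaffected by the controls.

**Assumption 1.** $A^{(1)}$ is Schur stable. For $i\ge2$, the pair $(A^{(i)},B^{(i)})$ is stabilizable, and
$$
\mathcal R_i(z)=\begin{bmatrix}I-zA^{(i)}&B^{(i)}\\ C^{(i)}&0\end{bmatrix}
$$
has constant rank on the unit circle.

If the top layer runs under stabilizing LQG feedback, we absorb the feedback into $A^{(1)}$ in (1) and let $u^{(1)}$ be the remaining command.

**The tracking rule.** At time $t$, layer $i\ge2$ receives a reference $r=r^{(i)}_t\in H^2$ for its outputs at times $t+1,t+2,\dots$. Dropping the layer index, it forms $\xi=\xi_t=A\hat x_t+L\nu_t$ and solves
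$$
\min\sum_{k\ge0}\|C\chi_{k+1}-r_k\|^2\quad\text{s.t.}\quad \chi_1=\xi+B\upsilon_0,\quad \chi_{k+1}=A\chi_k+B\upsilon_k\ \ (k\ge1), \tag{2}
$$
over square-summable $(\chi,\upsilon)$. Ties are broken by least norm. The layer applies $u^{(i)}_t=\upsilon_0$, and its *plan* is $q^{(i)}_t=(C\chi_{k+1})_{k\ge0}$.

The top layer's plan is its free response from $\hat x^{(1)}_{t+1}$, so future commands are not previewed. We compare two interfaces.

- **Plan passing:** $r^{(i)}_t=q^{(i-1)}_t$. A layer needs no model other than its own.
- **Signal passing:** layer $i$ sees the measurements and inputs of layer $i-1$. Knowing all the models, it forms the best forecast
$$
r^{(i)}_{t,k}=\mathbf E\big[y^{(i-1)}_{t+1+k}\,\big|\,(y^{(i-1)}_\tau,u^{(i-1)}_\tau)_{\tau\le t}\big].
$$
We consider this interface only with $u^{(1)}=0$.

**Problem 1 (Noise Accumulation with Depth).** Determine the worst-case growth in $N$ of
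$$
\varepsilon_N=\sup_{\|u^{(1)}_\tau\|\le u_{\max}}\ \sup_{t\ge0}\mathbf E\|y^{(1)}_t-y^{(N)}_t\|
$$
and, for $u^{(1)}=0$, of
$$
W_N=\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\mathbf E\|\hat y^{(1)}_\tau-\hat y^{(N)}_\tau\|^2 .
$$

The quantity $\varepsilon_N$ is the criterion of [1]. The quantity $W_N$ is the long-run mean-square output distance minus $\operatorname{tr}(\Sigma^{(1)}_\nu+\Sigma^{(N)}_\nu)$, a term that no controller can change.

A centered Gaussian vector satisfies $\mathbf E\|X\|^2\le3(\mathbf E\|X\|)^2$. Hence $\varepsilon_N\ge\sqrt{W_N/3}$, and lower bounds on $W_N$ transfer to $\varepsilon_N$.

## 3 Optimal Tracking Between Successive Layers

We first record that the rule (2) is the best that each layer can do.

**Proposition 1 (Layerwise Optimality).** *Let Assumption 1 hold and $u^{(1)}=0$. Under either interface, the tracking rule keeps the second moments of $\hat x^{(i)}_t$ and $u^{(i)}_t$ bounded in $t$. Given the layers above, it minimizes the long-run average of $\mathbf E\|y^{(i)}_t-y^{(i-1)}_t\|^2$ among all causal controllers with this property, linear or not. The competing controllers may use their own measurements together with:*

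- *the signals of layer $i-1$, under signal passing;*
- *the signals of all higher layers, under plan passing.*

To describe what a layer does to its reference, choose $F^{(i)}$ that makes $A^{(i)}+B^{(i)}F^{(i)}$ Schur stable. Take $F^{(i)}=0$ when $A^{(i)}$ is already stable. Put
$$
\mathcal O_i(z)=C^{(i)}\big(I-z(A^{(i)}+B^{(i)}F^{(i)})\big)^{-1},\qquad G_i=\mathcal O_iB^{(i)}.
$$
On the closed disc, the ranks of $\mathcal R_i(z)$ and $G_i(z)$ differ by the state dimension. For $i\ge2$, the Smith form and spectral factorization therefore give $G_i=\Theta_iG_i^o$, where $\Theta_i$ is real rational inner and $G_i^o$ is stable with a stable right inverse [19].

Let $\Pi_i$ be the orthogonal projection onto $G_iH^2=\Theta_iH^2$, the space of outputs the layer can produce from rest. Let $\mathcal K_i$ be its orthogonal complement. Define
$$
h_1=\mathcal O_1L^{(1)}(\Sigma^{(1)}_\nu)^{1/2},\qquad h_i=\Pi_i^\perp\mathcal O_iL^{(i)}(\Sigma^{(i)}_\nu)^{1/2}\quad(i\ge2).
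$$
For $i\ge2$, $h_i$ is the part of the noise response that the layer cannot cancel. The number $\|h_i\|_F^2$ is the least long-run variance of $\hat y^{(i)}$ when the layer runs alone. **We assume throughout that $\|h_i\|\le\sigma$ for $i\ge2$.**

Write $\delta q_t=q_t-S^*q_{t-1}$ for the revision of a plan, with $q_{-1}=0$, and define $\delta r_t$ likewise. Set
$$
T_i=\Pi_N\cdots\Pi_{i+1},\qquad T_N=I,\qquad J_N=\sum_{i=2}^N\|T_ih_i\|_F^2,\qquad g=(I-T_1)G_1 .
$$

**Lemma 1.** *Under Assumption 1,*
$$
\delta q^{(1)}_t=G_1u^{(1)}_t+h_1e^{(1)}_t,\qquad \delta q^{(i)}_t=\Pi_i\,\delta r^{(i)}_t+h_ie^{(i)}_t\quad(i\ge2). \tag{3}
$$
*Consequently, under plan passing,*
$$
J_N\le W_N\le J_N+4\|h_1\|_F^2, \tag{4}
$$
$$
\varepsilon_N\le u_{\max}\sum_{k\ge0}\|g_k\|+\sqrt{J_N+4\|h_1\|_F^2+\operatorname{tr}(\Sigma^{(1)}_\nu+\Sigma^{(N)}_\nu)} . \tag{5}
$$

Equation (3) explains why noise accumulates slowly. A layer adds noise only in $\mathcal K_i$, which is exactly the subspace in which it discards the noise it received.

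## 4 Depth Bounds under Plan Passing

In this section, $O(\cdot)$ constants may depend on the top layer, on $u_{\max}$, $p$, and $\sigma$, on a bound for $\operatorname{tr}\Sigma_\nu^{(N)}$, and on the constants in the assumptions. They do not otherwise depend on the lower layers.

**Assumption 2 (Uniform Decay).** There are $\Gamma\ge R>1$ such that, for $i\ge2$, the functions $\Theta_i$ and $h_i$ are analytic on $|z|\le R$ and satisfy $\|\Theta_i(z)\|\le\Gamma$ and $\|h_i(z)\|\le\Gamma\sigma$ there.

This allows layers with fewer inputs than outputs.

**Theorem 1 (General Layers).** *Under Assumptions 1 and 2 and plan passing,*
$$
W_N\le4\|h_1\|_F^2+c(R,\Gamma)\,p\,\sigma^2\sqrt N,\qquad \varepsilon_N=O(N^{1/4}).
$$
*For every $p\ge2$ and every $N$, some stack satisfying these assumptions has*
$$
W_N\ge\tfrac12\sigma^2\big\lfloor\sqrt{(N-1)/21}\big\rfloor .
$$

The growth is far slower when each layer can steer all its outputs. Call layer $i$ *right-invertible* if $\mathcal R_i$ has full row rank on the unit circle. Then $\Theta_i$ is square and $\det\Theta_i$ is, up to sign, a finite Blaschke product.

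We call the zeros of $\det\Theta_i$ the *zeros of the layer*. They are the reciprocals of its non-minimum-phase zeros, together with zeros at the origin for extra delays. Their number, with multiplicity, is $\dim\mathcal K_i$.

**Assumption 3 (Zero Locations).** Each layer $i\ge2$ is right-invertible and has at most $d$ zeros, where $d\ge1$. They lie in a fixed nonempty compact subset $Z$ of the open unit disc, symmetric about the real axis.

Put $\varrho=\max_{z\in Z}|z|$ and $\beta_k(\theta)=(2k+1)^{d-1}\theta^{k-d+1}$.

**Theorem 2 (Right-Invertible Layers).** *Let Assumptions 1 and 3 hold. Let $m$ be the least integer $m\ge d$ with $\sqrt{Nd}\sum_{k\ge m}\beta_k(\varrho)\le1$. Under plan passing,*
$$
\varepsilon_N\le(2\sqrt m+1)\|G_1\|_F\,u_{\max}+\sqrt{\sigma^2(pm+4)+4\|h_1\|_F^2+\operatorname{tr}(\Sigma^{(1)}_\nu+\Sigma^{(N)}_\nu)} .
$$
*Since $m=O(\log N)$, this gives $\varepsilon_N=O(\sqrt{\log N})$.*

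The exact rate depends on the size of $Z$ as measured by
$$
\kappa(Z)=\inf_b\Big(\max_{z\in Z}|b(z)|\Big)^{1/\deg b}, \tag{6}
$$
where $b$ ranges over nonconstant finite Blaschke products. This is the hyperbolic capacity of $Z$ [18], although we use only definition (6).

**Theorem 3 (Capacity Law).** *Fix a stable top layer. Let $W_N^\star$ be the supremum of $W_N$ under plan passing over all lower layers that satisfy Assumptions 1 and 3 and $\|h_i\|\le\sigma$. If $Z\subset\mathbb R$ or $\min(p,d)\ge2$, then*
$$
\lim_{N\to\infty}\frac{W_N^\star}{\log N}=\frac{p\,\sigma^2}{2\log(1/\kappa(Z))},
$$
*where the right side is $0$ if $\kappa(Z)=0$. In the remaining cases, the right side bounds the limit superior. If $Z$ is finite, then $W_N^\star\le4\|h_1\|_F^2+pd|Z|\sigma^2$ for all $N$.*

**Remark 1 (Interpretation).** Under Assumption 3, each direction in the space of plan revisions holds at most $\sigma^2$ of lower-layer noise. Depth matters only through the number of directions that $N$ layers can fill, and the capacity counts these directions. The state dimensions and open-loop poles of the intermediate layers enter only through $\sigma$.

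**Remark 2.** All our lower bounds use stable layers whose innovation covariances are bounded independently of $N$. These layers can be given a common pair $(A,C)$ by taking the direct sum of their state spaces. The matching conditions of [1, Assumption 2] then hold with $P=I$ and $Q=0$, so imposing them does not improve the rates.

## 5 Depth Bounds under Signal Passing

One might expect that a layer which sees the inputs and measurements above it, and forecasts optimally, has little use for the plan. This is false.

**Theorem 4 (Cost of Withholding Plans).** *Under Assumption 1 and signal passing,*
$$
W_N\le4\|h_1\|_F^2+2p\sigma^2N .
$$
*For every $p\ge2$ there is $c_p>0$ with the following property. For each $N>7p$, some stack satisfying Assumptions 1 and 3, with $Z=\{0\}$, $d=2$, and $h_1=0$, has*
$$
W_N\ge c_p\,\sigma^2N^{1-2^{1-p}}\ \text{ under signal passing},\qquad W_N\le2p\sigma^2\ \text{ under plan passing}.
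$$

**Remark 3 (Interpretation).** A layer may know that a disturbance is coming and have no reason to act on it yet. Its signals then hide that knowledge, and the next layer sees two independent noises as one larger noise. This merging breaks the limit of $\sigma^2$ per direction. The theorem also shows that no exponent below $1$ is valid for all $p$.

## 6 Case Studies

### 6.1 Pairwise design

Let every layer have
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},
$$
and no process noise. Take $B=(1,2/3)^\top$ for odd $i$ and $B=(0,1)^\top$ for even $i$. Then $G_i=1+2z/3$ for odd $i$ and $G_i=z$ for even $i$.

Suppose each layer applies (2) as though the layer above were the top of the stack. The resulting controllers are
$$
u^{(i)}_t=\tfrac23u^{(i-1)}_t\quad(i\text{ even}),\qquad u^{(i)}_t=u^{(i-1)}_{t-1}-\tfrac23u^{(i)}_{t-1}\quad(i\ge3\text{ odd}).
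$$
Both have the form proposed in [1], with $P=I$ and $Q=0$. Every two layers multiply the signal by $2z/(3+2z)$, which equals $-2$ at $z=-1$. For odd $N$, the command $(-1)^tu_{\max}$ therefore gives
$$
\varepsilon_N\ge\tfrac13\big(2^{(N-1)/2}-1\big)u_{\max}.
$$
Under plan passing, $T_1G_1=2z/3$. Hence $\hat y^{(1)}_{t+1}-\hat y^{(N)}_{t+1}=u^{(1)}_t$ at every depth.

### 6.2 Margin on the zeros

For $Z=\{|z|\le\varrho\}$, Jensen's formula gives $\max_Z|b|\ge\varrho^{\deg b}$, so $\kappa(Z)=\varrho$. Suppose $p=d=2$ and all non-minimum-phase zeros have modulus at least $2$. Theorem 3 then gives $W_N^\star\sim\sigma^2\log_2N$.

Some margin is necessary. Let $k_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$, and take $p=1$, $\Theta_i=b_{a_i}$, and $h_i=\sigma k_{a_i}$. If the real points $a_i$ approach $1$ fast enough, the $k_{a_i}$ are as close to orthogonal as we wish. Then $J_N$ is arbitrarily close to $(N-1)\sigma^2$.

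## 7 Future Work

We have not determined the exact exponent under signal passing for fixed $p$, or the constant in Theorem 3 for one output with non-real zeros. Input penalties would replace the projections in (3) by other contractions and call for a new analysis. It would also be useful to know how short a transmitted plan can be while the logarithmic bound still holds.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Drop the layer index. In (2), substitute $\upsilon_0=\eta_0$ and $\upsilon_k=F\chi_k+\eta_k$ for $k\ge1$. Then $(\chi,\upsilon)$ is square-summable exactly when $\eta$ is, and the output sequence is $\mathcal O\xi+G\eta$. The feasible plans thus form the closed affine space $\mathcal O\xi+\Theta H^2$. The optimal plan and value are
$$
q=\Pi r+\Pi^\perp\mathcal O\xi,\qquad V(\xi,r)=\|\Pi^\perp(\mathcal O\xi-r)\|^2. \tag{7}
$$

A stable right inverse of $G^o$ gives a minimizer that is bounded and linear in $(\xi,r)$. All minimizers form a translate of one fixed closed subspace, so the least-norm minimizer is also bounded and linear. Its tail is the least-norm minimizer for the data $(A\chi_1,S^*r)$, since otherwise replacing the tail would improve it.

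Now
$$
(\xi_t,r_t)=(A\hat x_t,S^*r_{t-1})+(L\nu_t,\delta r_t).
$$
So the solution at time $t$ is the tail of the previous solution plus the solution for $(L\nu_t,\delta r_t)$. Together with (7), this proves (3) for $i\ge2$. For $i=1$, use $q_t=\mathcal O_1\hat x_{t+1}$ and $S^*\mathcal O_1=\mathcal O_1A^{(1)}$.

In every layer, $\hat y_{t+1}=q_{t,0}=\sum_{k=0}^t(\delta q_{t-k})_k$. Under plan passing, iterating (3) therefore gives
$$
\hat y^{(1)}_{t+1}-\hat y^{(N)}_{t+1}=\Big(g*u^{(1)}+\big((I-T_1)h_1\big)*e^{(1)}-\sum_{i=2}^N(T_ih_i)*e^{(i)}\Big)_t .
$$
The command term has norm at most $u_{\max}\sum_k\|g_k\|$. The second moment of the remaining terms increases to $\|(I-T_1)h_1\|_F^2+J_N$, and these terms are independent of the innovations at time $t+1$. Since $\|I-T_1\|\le2$, (4) and (5) follow. ∎

### A.2 Proof of Proposition 1

Let $\mathcal F^{(i)}_t$ be generated by the higher-layer signals allowed in the statement, up to time $t$, and let $\mathcal F_t^{(1)}$ be trivial. Let $\mathcal G^{(i)}_t$ be generated by $\mathcal F^{(i)}_t$ and $e^{(i)}_0,\dots,e^{(i)}_t$.

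**Stability.** We show by induction that $q^{(i)}_t$ lies in a fixed finite-dimensional space, has bounded second moment, and has revisions that are $\mathcal G^{(i)}$-martingale differences. This is clear for $i=1$.

Suppose it holds for $i-1$. Then $q^{(i-1)}_{t,k}=\mathbf E[y^{(i-1)}_{t+1+k}\mid\mathcal G^{(i-1)}_t]$. Also $\mathcal F^{(i)}_t\subseteq\mathcal G^{(i-1)}_t$, with equality under plan passing. Under both interfaces, therefore,
$$
r^{(i)}_t=\mathbf E[q^{(i-1)}_t\mid\mathcal F^{(i)}_t],\qquad \mathbf E[r^{(i)}_{t+1}\mid\mathcal F^{(i)}_t]=S^*r^{(i)}_t. \tag{8}
$$
The sequence $e^{(i)}$ is independent of the higher layers. So the pairs $(L\nu_t,\delta r_t)$ of layer $i$ are $\mathcal G^{(i)}$-martingale differences. They lie in a fixed finite-dimensional space and have bounded covariances.

By A.1, $(\hat x_{t+1},u_t)$ is the convolution of these pairs with a square-summable kernel, so its second moment is bounded. Equations (3) and (7) complete the induction.

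**Optimality.** For any choice of $u_t$,
$$
V(\xi_t,r_t)\le\|\hat y_{t+1}-r_{t,0}\|^2+V(A\hat x_{t+1},S^*r_t),
$$
with equality for the tracking rule. Put $\gamma_t=\mathbf EV(L\nu_t,\delta r_t)$, which does not depend on the controller of layer $i$. As $V$ is a quadratic form, the martingale property gives
$$
\mathbf EV(\xi_{t+1},r_{t+1})=\mathbf EV(A\hat x_{t+1},S^*r_t)+\gamma_{t+1}.
$$
Summing over time,
$$
\sum_{\tau<t}\mathbf E\|\hat y_{\tau+1}-r_{\tau,0}\|^2\ge\sum_{\tau\le t}\gamma_\tau-\mathbf EV(\xi_t,r_t),
$$
again with equality for the rule. The last term is bounded in $t$ for every competing controller. Finally,
$$
\mathbf E\|y^{(i)}_{t+1}-y^{(i-1)}_{t+1}\|^2=\mathbf E\|\hat y^{(i)}_{t+1}-r_{t,0}\|^2+\mathbf E\|y^{(i-1)}_{t+1}-r_{t,0}\|^2+\operatorname{tr}\Sigma^{(i)}_\nu ,
$$
and only the first term on the right depends on the controller. ∎

### A.3 Two auxiliary lemmas

**Lemma 2.** *Let $P_1,\dots,P_n$ be orthogonal projections, and let $\Delta=\|x\|^2-\|P_n\cdots P_1x\|^2$. Then*
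$$
n^{-2}\sum_j\|P_j^\perp x\|^2\le\Delta\le4\sum_j\|P_j^\perp x\|^2 .
$$

*Proof.* Put $x_0=x$, $x_j=P_jx_{j-1}$, and $d_j=x_{j-1}-x_j=P_j^\perp x_{j-1}$. Then $\Delta=\sum_j\|d_j\|^2$. Since $P_j^\perp x_j=0$, we have $\|P_j^\perp x\|\le\|x-x_j\|\le\sqrt{n\Delta}$, which is the lower bound. For the upper bound, due to Gao [13],
$$
\Delta\le2\operatorname{Re}\langle x,x-x_n\rangle=2\operatorname{Re}\sum_j\langle P_j^\perp x,d_j\rangle\le2\Big(\sum_j\|P_j^\perp x\|^2\Big)^{1/2}\Delta^{1/2}.\qquad∎
$$

**Lemma 3.** *Let $\Theta$ be real rational inner. Let $h$ be a stable real rational $p\times p$ function whose columns are orthogonal to $\Theta H^2$. For any $\lambda>\max_{|z|\le1}\|h(z)\|$, there is a layer with Schur stable $A$ such that $G=\Theta$, $\mathcal OL\Sigma_\nu^{1/2}=h$, and $\Sigma_\nu=\lambda^2I$.*

*Proof.* The function $\Psi=\lambda I+zh$ is stable and has a stable inverse. For small $\mu>0$, spectral factorization gives a stable real rational $\Psi_1$ with $\Psi\Psi^*=\mu I+\Psi_1\Psi_1^*$ on the circle.

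Realize $[\Theta\ \ \Psi_1]=C(I-zA)^{-1}[B\ \ B_w]$ with $A$ Schur stable, and take $\Sigma_w=B_wB_w^\top$ and $\Sigma_v=\mu I$. The uncontrolled output has spectrum $\Psi\Psi^*$.

The Kalman filter yields the spectral factor $(I+z\mathcal OL)\Sigma_\nu^{1/2}$. A stable, stably invertible factor that is symmetric positive definite at $0$ is unique [20]. This factor therefore equals $\Psi$. ∎

We may thus specify a layer by a pair $(\Theta,h)$. We call it *quiet* if $h=0$. When a construction has too few layers, we insert quiet layers with $\Theta=I$ directly below the top.

### A.4 Proof of Theorem 1

**A weighted inequality.** By Cauchy's estimate, there is $c_1=c_1(R,\Gamma)>0$ such that
$$
\|\Theta_i(e^{\pm s}z)-\Theta_i(z)\|\le c_1s\qquad\text{for } |z|=1,\ 0\le s\le\tfrac12\log R .
$$
Fix $0<s_0\le\min\{\frac12,\frac12\log R,\frac1{8c_1}\}$ and put $s=s_0/\sqrt N$. Define the self-adjoint operator $(Df)(z)=f(e^{-s}z)$.

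Let $f=\Theta_i\psi$ and $f'\in\mathcal K_i$. Then $Df=\Theta_i(e^{-s}\cdot)D\psi$, so $\|Df\|\ge(1-c_1s)\|D\psi\|$. Moreover,
$$
\langle\Theta_i(e^s\cdot)D\psi,Df'\rangle=\langle\Theta_iD^2\psi,f'\rangle=0 .
$$
Subtracting this from $\langle Df,Df'\rangle$ gives
$$
|\langle Df,Df'\rangle|\le2c_1s\|D\psi\|\|Df'\|\le\frac{\|Df\|\|Df'\|}{2\sqrt N}.
$$
By Young's inequality, every $x\in H^2$ then satisfies
$$
\|Dx\|^2\ge\Big(1-\frac1{2N}\Big)\|D\Pi_ix\|^2+\frac12\|D\Pi_i^\perp x\|^2. \tag{9}
$$
Apply (9) to $T_i^*x$ for $i=N,\dots,2$. Since $T_{i-1}^*=\Pi_iT_i^*$ and $(1-\frac1{2N})^N\ge\frac12$, we obtain
$$
\frac12\|DT_1^*x\|^2+\frac14\sum_{i=2}^N\|D\Pi_i^\perp T_i^*x\|^2\le\|Dx\|^2. \tag{10}
$$

**The noise.** Write $h_i=D\tilde h_i$ with $\tilde h_i(z)=h_i(e^sz)$, so that $\|\tilde h_i\|\le\Gamma\sigma$. Then $h_i^*=h_i^*\Pi_i^\perp=\tilde h_i^*D\Pi_i^\perp$, and (10) gives
$$
\sum_{i=2}^N\|h_i^*T_i^*x\|^2\le4\Gamma^2\sigma^2\|Dx\|^2 .
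$$
Sum over the monomial basis of $H^2$ and use $1-e^{-2s}\ge s$:
$$
J_N\le\frac{4\Gamma^2\sigma^2p}{1-e^{-2s}}\le\frac{4\Gamma^2}{s_0}\,p\sigma^2\sqrt N .
$$
With (4), this proves the bound on $W_N$.

**The command.** Decrease $s_0$ so that $G_1$ has no pole in $|z|\le e^{s_0}$. A column $f$ of $G_1$ then equals $D\tilde f$, with $\|\tilde f\|$ bounded independently of $N$. By (10),
$$
|\langle T_1f,x\rangle|\le\sqrt2\,\|\tilde f\|\|Dx\|.
$$
If $x$ is a polynomial whose coefficients have norm at most one, then $\|Dx\|^2\le1/s$. Taking the supremum over such $x$ gives
$$
\sum_k\|(T_1f)_k\|\le\|\tilde f\|\sqrt{2/s}=O(N^{1/4}).
$$
The coefficients of $G_1$ itself are summable, so (5) gives $\varepsilon_N=O(N^{1/4})$.

**Lower bound.** We use only two output coordinates. For integers $\ell,n\ge1$ and $\phi=\pi/(2\ell)$, Bernoulli's inequality gives
$$
(\cos\phi)^{2\ell n}\ge1-\ell n\phi^2>\tfrac12\qquad\text{whenever }\ell\ge5n. \tag{11}
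$$
A *cycle* consists of the following $2\ell+1$ layers:

1. quiet layers with $\Theta=(\cos j\phi,\ z\sin j\phi)^\top$, for $j=1,\dots,\ell$;
2. quiet layers with $\Theta=(\sin j\phi,\ \cos j\phi)^\top$, for $j=1,\dots,\ell$;
3. one layer with $\Theta=(z,0)^\top$, whose $h$ has the single nonzero column $(\sigma,0)^\top$.

All of these satisfy Assumption 2.

Starting from $(1,0)^\top$, consecutive functions $\Theta,\Theta'$ in steps 1 and 2 satisfy $\Theta'^*\Theta=\cos\phi$ on the circle. So the projection of $\Theta f$ onto $\Theta'H^2$ is $\cos\phi\cdot\Theta'f$. The projections of one cycle therefore map $(f,0)^\top$ to $(\cos\phi)^{2\ell}(zf,0)^\top$.

Use $m$ cycles with $\ell=10m$, which takes at most $21m^2$ layers. By (11) with $n=2m$, each of the $m$ noisy layers contributes at least $\sigma^2/2$ to $J_N$. Take $m=\lfloor\sqrt{(N-1)/21}\rfloor$ and apply (4). ∎

### A.5 Proof of Theorem 2

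We complexify $H^2$, which changes no norms or traces. Let $b$ be a Blaschke product of degree $n$ with $|b|\le\theta\le1$ on $Z$, and let $M_b$ denote multiplication by $b$.

**Step 1: Decay on $\mathcal K_i$.** The space $\mathcal K_i$ is invariant under $S^*$ and $M_b^*$, and has dimension at most $d$. An eigenvector of $S^*$ has the form $\mathbf v/(1-\bar az)$, with eigenvalue $\bar a$. It lies in $\mathcal K_i$ only if $\mathbf v^*\Theta_i(a)=0$, which forces $a\in Z$. By spectral mapping, the contraction $M_b^*|_{\mathcal K_i}$ has eigenvalues of the form $\overline{b(a)}$ with $a\in Z$.

In Schur form, this contraction is a diagonal matrix of norm at most $\theta$ plus a strictly triangular matrix of norm at most $2$. In the expansion of its $m$th power, every product with $d$ or more strictly triangular factors vanishes. Hence, for $m\ge d$,
$$
\|M_b^{*m}\Pi_i^\perp\|\le\sum_{j<d}\binom mj2^j\theta^{m-j}\le\beta_m(\theta). \tag{12}
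$$

**Step 2: The noise.** Since $T_i\Pi_i^\perp T_i^*=T_iT_i^*-T_{i-1}T_{i-1}^*$,
$$
\sum_{i=2}^NT_i\Pi_i^\perp T_i^*=I-T_1T_1^*. \tag{13}
$$
As $h_ih_i^*\preceq\sigma^2\Pi_i^\perp$, it follows that
$$
J_N\le\sigma^2\operatorname{tr}(I-T_1T_1^*),\quad\text{with equality if every }h_ih_i^*=\sigma^2\Pi_i^\perp. \tag{14}
$$

Compute the trace in an orthonormal basis adapted to $(b^mH^2)^\perp\oplus b^mH^2$. The first summand has dimension $pnm$, and each of its basis vectors contributes at most $1$. By Lemma 2, the second summand contributes at most $4\sum_i\|\Pi_i^\perp M_b^m\|_F^2$. Each of these operators has rank at most $d$, so (12) yields
$$
J_N\le\sigma^2\big(pnm+4Nd\,\beta_m(\theta)^2\big)\qquad(m\ge d). \tag{15}
$$
With $b(z)=z$, $\theta=\varrho$, and $m$ as in the theorem, this gives $J_N\le\sigma^2(pm+4)$.

**Step 3: The command.** Write $g=\sum_{i=2}^Ng^i$, where $g^i=\Pi_i^\perp\Pi_{i-1}\cdots\Pi_2G_1$. By Pythagoras, $\sum_i\|g^i\|_F^2\le\|G_1\|_F^2$. For $k\ge m$, (12) and the Cauchy–Schwarz inequality give
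$$
\|g_k\|\le\|S^{*k}g\|_F\le\beta_k(\varrho)\sqrt N\,\|G_1\|_F .
$$
These terms sum to at most $\|G_1\|_F$. The terms with $k<m$ sum to at most $\sqrt m\|g\|_F\le2\sqrt m\|G_1\|_F$. Now apply (5). ∎

### A.6 Proof of Theorem 3

Write $\kappa=\kappa(Z)$. By (4), it suffices to study $J_N$.

**Upper bound.** Fix $\kappa'\in(\kappa,1)$ and $\epsilon>0$. By (6), some $b$ of degree $n$ satisfies $|b|\le\theta:=\kappa'^n$ on $Z$. In (15), take
$$
m=\Big\lceil\frac{(1+\epsilon)\log N}{2\log(1/\theta)}\Big\rceil .
$$
Then $N\beta_m(\theta)^2\to0$. Uniformly over stacks,
$$
J_N\le\frac{(1+\epsilon)p\sigma^2\log N}{2\log(1/\kappa')}+O(1).
$$
Divide by $\log N$, let $N\to\infty$, and then let $\epsilon\to0$ and $\kappa'\to\kappa$.

If $Z$ is finite, use (15) with $b=\prod_{a\in Z}b_a$, $\theta=0$, and $m=d$.

**Lower bound, Step 1: Choice of zeros.** We may assume $\kappa>0$, so that $Z$ is infinite. For $n\ge2$, let $a_1,\dots,a_n\in Z$ maximize $\prod_{j<l}|b_{a_j}(a_l)|$. These points are distinct. Put $B_j=\prod_{l\ne j}b_{a_l}$. Maximality and (6) give
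$$
|B_j(a_j)|=\max_Z|B_j|\ge\kappa^{n-1}.
$$

In scalar $H^2$, the unit vector $k_j=k_{a_j}$ of Section 6.2 satisfies $\langle f,k_j\rangle=\sqrt{1-|a_j|^2}\,f(a_j)$. Hence the unit vector $B_jk_j$ is orthogonal to $k_l$ for $l\ne j$, and has inner product $B_j(a_j)$ with $k_j$. For any coefficients $c_l$, it follows that
$$
\Big\|\sum_lc_lk_l\Big\|\ge\kappa^n\max_j|c_j| .
$$
The Gram matrix of the $k_j$ is thus at least $(\kappa^{2n}/n)I$. So $\sum_jk_jk_j^*$ has $n$ eigenvalues that are at least $\kappa^{2n}/n$.

**Step 2: One sweep.** Let $\vartheta_j=b_{a_j}$ if $a_j$ is real, and $\vartheta_j=b_{a_j}b_{\bar a_j}$ otherwise. Let $P_j$ project onto $\vartheta_jH^2$, and put $U=P_n\cdots P_1$. Since $P_j^\perp\succeq k_jk_j^*$, Lemma 2 gives
$$
I-U^*U\succeq n^{-2}\sum_jk_jk_j^* .
$$
The finite-rank operator $I-U^*U$ therefore has $n$ eigenvalues in $[\kappa^{2n}/n^3,1]$. With $s=\lceil n^4\kappa^{-2n}\rceil$,
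$$
\operatorname{tr}\big(I-(U^*U)^{2s}\big)\ge n(1-e^{-2n})\ge n-1 .
$$

**Step 3: The stack.** The operator $(U^*U)^s$ is a product of $2ns$ of the projections $P_j$. Implement this product on each output coordinate in turn. The layer for $P_j$ has diagonal $\Theta$, equal to $\vartheta_j$ in that coordinate and to $1$ elsewhere.

The space $\mathcal K$ of this layer has dimension $\deg\vartheta_j$, which is at most $\min(p,d)$ by hypothesis. Take the nonzero columns of $h$ to be $\sigma$ times a real orthonormal basis of $\mathcal K$. Then $hh^*=\sigma^2\Pi^\perp$. Also $\|h(z)\|^2\le2\sigma^2(1+\varrho)/(1-\varrho)$ on the disc, so one value of $\lambda$ serves in Lemma 3 for all layers.

Equality holds in (14). These $2pns$ layers therefore give $J_N\ge p\sigma^2(n-1)$. The largest $n$ with $2pns\le N-1$ satisfies
$$
n\sim\frac{\log N}{2\log(1/\kappa)} .\qquad∎
$$

### A.7 Proof of Theorem 4

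**Upper bound.** The revisions of $q=q^{(i)}$ are martingale differences, and $\|S^*f\|^2=\|f\|^2-\|f_0\|^2$. Hence
$$
\sum_{\tau\le t}\mathbf E\|\delta q_\tau\|^2=\sum_{\tau<t}\mathbf E\|q_{\tau,0}\|^2+\mathbf E\|q_t\|^2. \tag{16}
$$
The same identity holds for $r^{(i)}$.

By (8) and Jensen's inequality, the right side for $r^{(i)}$ is at most the right side for $q^{(i-1)}$. By (3), the left side for $q^{(i)}$ exceeds the left side for $r^{(i)}$ by at most $(t+1)\|h_i\|_F^2$. The long-run average of $\mathbf E\|\hat y^{(N)}_t\|^2$ is therefore at most $\sum_{i=1}^N\|h_i\|_F^2$. The bound follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and $\|h_i\|_F^2\le p\sigma^2$ for $i\ge2$.

**Lower bound, Step 1: What a layer reveals.** Take a quiet top layer, and lower layers from Lemma 3 with square $\Theta$. Say that a layer *receives the sources* $f_1,\dots,f_l\in H^2$ if
$$
\delta r_t=\sum_jf_j\zeta^j_t .
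$$
Here the $\zeta^j_t$ are centered Gaussian scalars determined by the higher layers. They are independent over $j$ and $t$, vanish for $t<0$, and have variance $1$ for all large $t$.

By A.1, such a layer has
$$
\delta q_t=\sum_j(\Pi f_j)\zeta_t^j+he_t,\qquad u=\sum_j(\Theta^{-1}\Pi f_j)*\zeta^j .
$$
The histories of $(y,u)$ and $(e,u)$ determine each other. If the vectors $(\Theta^{-1}\Pi f_j)(0)$ are linearly independent, then $u_0,\dots,u_t$ determine all $\zeta^j_\tau$ with $\tau\le t$, by recursion on $\tau$. In that case (8) shows that the next layer recovers the plan exactly. This proves the following rule.

> **(T)** If the vectors $(\Theta^{-1}\Pi f_j)(0)$ are linearly independent, the next layer receives the sources $\Pi f_j$ together with the nonzero columns of $h$.

**Step 2: The layers.** For a unit vector $\mathbf v$, put $\Theta_{\mathbf v}=I-(1-z)\mathbf v\mathbf v^\top$. This delays the direction $\mathbf v$ by one step. For orthonormal $\mathbf v,\mathbf w$, we use four types of layer:

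| $\Theta$ | $\mathcal K$ is spanned by |
|---|---|
| $\Theta_{\mathbf v}$ | $\mathbf v$ |
| $\Theta_{\mathbf v}^2$ | $\mathbf v,\ z\mathbf v$ |
| $\Theta_{\mathbf v}\Theta_{(\mathbf v-\mathbf w)/\sqrt2}$ | $\mathbf v,\ z\mathbf v-\mathbf w$ |
| $\Theta_{\mathbf v}\Theta_{\mathbf w}$ | $\mathbf v,\ \mathbf w$ |

All satisfy Assumption 3 with $Z=\{0\}$ and $d=2$. By Theorem 3, any stack of them has $W_N\le2p\sigma^2$ under plan passing.

**Step 3: A recursive construction.** Fix an integer $s\ge1$ and let $m_k=s^{2^{k-1}}$.

*Claim.* For $1\le k\le p$, there are $n_k\le7km_k$ and $X_k\ge8^{1-k}\sigma^2m_k/s$ with the following property. For every $k$-dimensional subspace $\mathcal V\subseteq\mathbb R^p$ and every unit $\mathbf v\in\mathcal V$, there is a string of $n_k$ layers which, on receiving any linearly independent constant sources in $\mathcal V^\perp$, delivers those sources together with $\sqrt{X_k}\,z\mathbf v$. The set of received sources may be empty.

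Every $\Theta$ in the string will be block diagonal for $\mathcal V\oplus\mathcal V^\perp$ and equal to the identity on $\mathcal V^\perp$. The outside sources are then unchanged, and (T) needs to be checked only for the sources in $\mathcal V$.

For $k=1$, use one layer with $\Theta=\Theta_{\mathbf v}^2$, whose $h$ has the single nonzero column $\sigma z\mathbf v$. Then $n_1=1$ and $X_1=\sigma^2$.

Now let $\dim\mathcal V=k+1$, and choose orthonormal $\mathbf v,\mathbf w\in\mathcal V$. Put $\ell=5m_k$ and $\phi=\pi/(2\ell)$. We maintain a stored source $\sqrt Y\,\mathbf w$, which is absent at first ($Y=0$). One cycle has three stages.

*(a) Generate.* Apply the string for $\mathcal V\cap\mathbf w^\perp$ and $\mathbf v$. The stored source is an outside source for that string. The sources in $\mathcal V$ are now $\sqrt Y\,\mathbf w$ and $\sqrt{X_k}\,z\mathbf v$.

*(b) Rotate.* Define
$$
\mathbf w_j=\cos(j\phi)\mathbf w+\sin(j\phi)\mathbf v,\qquad \mathbf v_j=-\sin(j\phi)\mathbf w+\cos(j\phi)\mathbf v .
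$$
Apply quiet layers $\Theta_{\mathbf v_j}$ for $j=1,\dots,\ell-1$. Layer $j$ projects $\mathbf w_{j-1}$ to $\cos\phi\cdot\mathbf w_j$ and fixes $z\mathbf v$. Moreover,
$$
(\Theta_{\mathbf v_j}^{-1}\mathbf w_j)(0)=\mathbf w_j,\qquad(\Theta_{\mathbf v_j}^{-1}z\mathbf v)(0)=\cos(j\phi)\,\mathbf v_j .
$$
These vectors are independent for $j<\ell$, so (T) applies.

*(c) Merge.* Apply the quiet layer $\Theta_{\mathbf v_\ell}=\Theta_{\mathbf w}$. The projected sources are $\sqrt Y\cos^\ell\!\phi\cdot\mathbf v$ and $\sqrt{X_k}\,z\mathbf v$, and $\Theta_{\mathbf w}$ fixes both. This layer therefore has
$$
\hat y_{t+1}=u_t=\big(\sqrt Y\cos^\ell\!\phi\;\zeta_t+\sqrt{X_k}\,\zeta'_{t-1}\big)\mathbf v+(\text{outside sources at time }t).
$$
The vectors $u_t$ are independent over $t$, and independent of this layer's innovations. The next layer's forecast is thus $(u_t,0,0,\dots)$. It receives the outside sources and a single source $\sqrt{Y'}\,\mathbf v$ in $\mathcal V$, where
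$$
Y'=Y\cos^{2\ell}\!\phi+X_k .
$$
Exchange the names $\mathbf v$ and $\mathbf w$ to end the cycle.

After $m_k$ cycles, (11) gives $Y\ge m_kX_k/2$. Finish with the quiet layers $\Theta_{\mathbf v}\Theta_{(\mathbf v-\mathbf w)/\sqrt2}$ and $\Theta_{\mathbf v}\Theta_{\mathbf w}$. Their projections act as
$$
\mathbf w\ \mapsto\ \tfrac12(\mathbf w+z\mathbf v)\ \mapsto\ \tfrac12z\mathbf v .
$$
The corresponding vectors in (T) are $(\mathbf v+\mathbf w)/2$ and $\mathbf v/2$, so (T) applies both times. Choose the initial names so that the final $\mathbf v$ is the prescribed vector.

Since $m_{k+1}=m_k^2$, we obtain
$$
X_{k+1}=\frac Y4\ge\frac{m_kX_k}8\ge\frac{8^{-k}\sigma^2m_{k+1}}s,\qquad n_{k+1}=m_k(n_k+5m_k)+2\le7(k+1)m_{k+1}.
$$
This proves the claim.

**Step 4: Conclusion.** Take $\mathcal V=\mathbb R^p$, and let $s$ be the largest integer with $7p\,s^{2^{p-1}}\le N-1$. The top layer has $\hat y^{(1)}=0$, and the last layer has $\hat y^{(N)}_{t+1}=\sqrt{X_p}\,\zeta_{t-1}\mathbf v$. Therefore
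$$
W_N=X_p\ge8^{1-p}\sigma^2s^{2^{p-1}-1}\ge c_p\,\sigma^2N^{1-2^{1-p}}.\qquad∎
$$
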